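\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\Ent}{\mathsf{Ent}_*}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\aikd}{\boldsymbol{\kappa}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title[The entropic cone and the tropical cone]{For Many Variables, the Entropic Cone Is Not the Image of the Tropical Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tropical diagrams of probability spaces, introduced by Matveev and Portegies, form a complete cone that was designed to project onto the entropic cone. We show that it does not, once the number of random variables is large enough. The rank function of an explicit algebraic matroid of characteristic two is almost entropic, but it is not the entropy vector of any minimal tropical diagram. The obstruction is quantitative, and it persists under arbitrary modifications of a small positive rate. We also disprove the conjecture that all tropical diagrams are homogeneous: for every indexing category other than a chain, the homogeneous ones form a meagre set.
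\end{abstract}

\maketitle

\section{Introduction}

In \cite{MP18,MP19a} Matveev and Portegies constructed the \emph{tropical cone}, whose points are limits of rescaled tensor powers of diagrams of probability spaces. Their aim was to exhibit the entropic cone $\overline{\Gamma^*_k}$, the closure of the set of entropy vectors of $k$ random variables, as a projection of a simpler object. Accordingly, \cite[Section 4.2.2]{MP19c} identifies $\overline{\Gamma^*_k}$ with the set of entropy vectors of minimal tropical diagrams on $k$ variables.

The latter set is dense in $\overline{\Gamma^*_k}$. So the identification asserts that entropy constraints which can be met with arbitrarily small error can be met exactly by a tropical diagram. A passage to the limit of this kind is left open twice in \cite{MP19b}. Arrow contraction is constructed there only up to an error $\epsilon$. Homogeneous tropical diagrams are known there to be dense, and it is left as a conjecture that they fill the whole cone.

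We prove that the identification fails for all sufficiently large $k$ (Theorem~\ref{t:image}). Consequently, there is an information-optimization problem that has no optimizer in the tropical cone (Corollary~\ref{c:opt}). Both facts follow from an inequality for finite diagrams, Theorem~\ref{t:gap}, which is sharp up to a constant factor. The same method shows that the homogeneity conjecture holds for chains and for no other indexing category (Theorem~\ref{t:hom}).

Our number of variables is explicit but enormous, and we have not tried to reduce it. In particular, we do not decide whether the identification holds for $k=4$.

\subsection{Two examples}

\subsubsection{An error that can be removed}
Let $A,B$ be random variables. We look for a function $\Theta$ of $A$ that is independent of $B$ and determines $A$ together with $B$. Slepian--Wolf coding achieves this for a tensor power, with a small relative error. A second round of coding, on a much higher power, removes most of that error. It moves the diagram only by an amount proportional to the error. The iteration therefore converges, and the problem has an exact tropical solution (Proposition~\ref{p:hash}).

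This flexibility is what makes it hard to exclude a vector from the tropical cone. For instance, Kaced and Romashchenko \cite{KR13} use Slepian--Wolf coding to build almost entropic points that violate the conditional inequality of \cite{ZY97}. Their construction can be carried out with tropical diagrams, so that inequality is no obstruction here.

\subsubsection{An error that cannot be removed}
Take finitely many polynomials over $\F_2$ and evaluate them at a random point with coordinates in the ring $\F_q^m$, where $q$ is a power of two. The entropy of a set of these values is $m\ln q$ times its transcendence degree, up to $O(m)$. The error is really present. The map $t\mapsto t^2+t$ loses $m$ bits, since its kernel consists of the $2^m$ idempotents of the ring.

For large $q$ the relative error is small, and one might hope to remove it by coding, as above. We show that for a rich enough set of polynomials this is impossible. The idea is that the entropies alone force enough of a ring structure for each splitting of the $m$ factors into two groups to produce something like an idempotent. These survive every modification of small rate, and their number bounds the error from below.

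\medskip

Mat\'u\v s proved that algebraic matroids are almost entropic \cite{Mat24}; see also \cite{Boe25}. Almost entropic matroids that are not entropic were known, for example the direct sum of the Fano and non-Fano matroids \cite{Mat99}. That example is tropical, being a sum of two rescaled linear diagrams.

The closest work in method is that of Yashfe \cite{Yas25}, who recovers groups from almost entropic Dowling geometries. Recovering a field from a dependence pattern is a theme of model theory \cite{EH91}, and the Frobenius map is the classical obstacle to linearizing an algebraic matroid \cite{BDP18}. We use the copy construction of \cite{ZY98}, and we borrow from secure computation the device of multiplying masked values \cite{Bea92}.

The new ingredient is an arithmetic for non-generic elements, such as zero divisors, in an approximate representation of a matroid. It shows that a single entropy vector can keep a diagram at a definite distance from high tensor powers.

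\section{Preliminaries}

\subsection{Random variables and diagrams}
Random variables take finitely many values, and logarithms are natural. We write $H$ for entropy, $I$ for mutual information, and
\[
d(U,V):=H(U|V)+H(V|U).
\]
Replacing one argument $U$ by $V$ in a conditional entropy or a conditional mutual information changes it by at most $d(U,V)$.

An \emph{indexing category} $\G$ is a finite poset in which any two objects have a least common ancestor. A \emph{$\G$-diagram} $\cX$ is a commutative diagram of finite probability spaces $X_i$ and measure-preserving maps, indexed by $\G$. Every $X_i$ is a random variable on the initial space $X_0$. We put $\Ent\cX:=(H(X_i))_{i\in\G}$. A diagram is \emph{homogeneous} if its automorphism group acts transitively on each of its spaces, which are then uniform.

The poset of non-empty subsets of a $k$-element set is denoted by $\Lam_k$. A \emph{minimal} $\Lam_k$-diagram is the same thing as a $k$-tuple of random variables together with all its subtuples.

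The \emph{intrinsic entropy distance} is
\[
\ikd(\cX,\cY):=\inf\sum_{i\in\G}d(X_i,Y_i),
\]
where the infimum runs over couplings of $X_0$ and $Y_0$. Its asymptotic version is $\aikd(\cX,\cY):=\lim_N\frac1N\ikd(\cX^N,\cY^N)$, where $\cX^N$ is the tensor (independent) power.

\subsection{Tropical diagrams}
We follow \cite[Section 2.4]{MP19c}. A sequence of diagrams $\cY(n)$ is \emph{quasi-linear} if
\[
\aikd\big(\cY(m+n),\cY(m)\otimes\cY(n)\big)=O\big((m+n)^{3/4}\big).
\]
By \cite[Corollary 2.4]{MP19a}, there is then a constant $C$ with
\begin{equation}\label{e:ql}
\aikd\big(\cY(mn),\cY(n)^m\big)\le C\,m\,n^{3/4}\qquad\text{for all }m,n\ge1.
\end{equation}
The distance between two such sequences is $\lim_n\frac1n\aikd(\cX(n),\cY(n))$, again denoted by $\aikd$. A \emph{tropical diagram} $[\cY]$ is a class of sequences at distance zero, and $\Ent[\cY]:=\lim_n\frac1n\Ent\cY(n)$. It is called minimal, or homogeneous, if it has a representative consisting of such diagrams. The class of $(\cX^n)_n$ is written $\vec\cX$.

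By \cite{MP19a}, the space $\Prob[\G]$ of tropical diagrams is a closed convex cone in a Banach space whose norm induces $\aikd$. The homogeneous ones form a dense subset $\Prob[\G]_{\mathsf h}$. Minimal tropical $\Lam_k$-diagrams form a closed subcone. Indeed, replacing every space by the joint of the terminal spaces below it is a Lipschitz retraction that commutes with tensor products.

\subsection{Three tools}
\subsubsection{Copies}
Let $C$ be a subtuple of a tuple $A$. The \emph{copy of $A$ over $C$} is a tuple $A'$ such that $(A',C)$ is distributed as $(A,C)$ and $I(A;A'|C)=0$. Members of $C$ are equal to their copies.

\subsubsection{Marton's inequality \cite{Mar96}}
A measure on $\{0,1\}^m$ whose relative entropy with respect to the uniform measure is $D$ can be coupled to the uniform measure with expected Hamming distance at most $\sqrt{mD/2}$.

\subsubsection{Hashing \cite{SW73}}
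For any pair $(U,V)$ there are functions $F$ of $U^N$ with $H(F)=NH(U|V)+o(N)$ and $H(U^N|F,V^N)=o(N)$. We call $F$ a hash of $U^N$ given $V^N$.

\subsection{The polynomial matroid}
Let $E$ be the set of all polynomials over $\F_2$ of degree at most $12$ in $n_0$ indeterminates. The number $n_0$ is an absolute constant, fixed in Section~\ref{s:letters}. Put $k_0:=|E|$ and
\[
r(A):=\operatorname{trdeg}\F_2(A)\qquad(A\subset E).
\]
The following is a case of the theorem of \cite{Mat24}.

\begin{lemma}\label{l:ae}
Let $q$ be a power of two, and let $Y_p$ be the value of $p\in E$ at a uniformly random point of $\F_q^{n_0}$. Then $H(Y_A)=r(A)\ln q+O(1)$ for all $A\subset E$, uniformly in $q$. In particular, $r\in\overline{\Gamma^*_{k_0}}$.
\end{lemma}

\begin{proof}
If $p$ is algebraic over $A$, then $p$ satisfies an equation whose leading coefficient is a non-zero element of $\F_2[A]$. This coefficient vanishes with probability $O(1/q)$, so $H(Y_p|Y_A)=O(1)$. Choosing transcendence bases, we get
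\[
H(Y_A)\le r(A)\ln q+O(1),\qquad H(Y_E|Y_A)\le(n_0-r(A))\ln q+O(1).
\]
The left-hand sides add up to $n_0\ln q$, which proves the estimate. The last claim follows because $\overline{\Gamma^*_{k_0}}$ is a closed cone \cite{ZY97}.
\end{proof}

\section{Rigid Pairs and the Main Theorems}

\subsection{Rigid pairs}
Think of $P$ as a point and of $L$ as a line through it. Two lines through $P$ determine some part of $P$. The next definition says that this part hardly depends on how the second line was chosen.

A pair $(L,P)$ is \emph{$\delta$-rigid} if the following holds for every $Z$ jointly distributed with $(L,P)$ and every function $W$ of $Z$. The distribution extends to variables $L',Z',R$ such that $(L',Z',P,W)$ is distributed as $(L,Z,P,W)$ and, with $B:=(L,L',P,Z,Z')$,
\begin{enumerate}
\item[(R0)] $I(L,Z;L',Z'|P,W)\le\delta$,
\item[(R1)] $I(R;B|P)\le\delta$,
\item[(R2)] $I(R;B|L,L')\le\delta$,
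\item[(R3)] $I(R;P|L)\ge H(L|P,W)-\delta$.
\end{enumerate}

\begin{lemma}\label{l:plane}
Let $a,b,x$ be independent and uniform in the ring $\F_q^N$. Then the pair $L=(a,ab+x)$, $P=(b,x)$ is $(N\ln2)$-rigid.
\end{lemma}

\begin{proof}
Let $(L',Z')$ be the copy of $(L,Z)$ over $(P,W)$, so that $L'=(a',a'b+x)$. Put $T:=\{i:a_i\ne a_i'\}$ and $R:=(T,(b_i)_{i\in T})$. Then $H(R|P)\le N\ln2$, and $R$ is a function of $(L,L')$. This gives (R0)--(R2).

Given $L$ and $R$, the point $P$ has at most $q^{N-|T|}$ values. Hence $I(R;P|L)\ge\mathbb E|T|\ln q$. On the other hand,
\[
H(L|P,W)=H(L'|L,P,W)\le N\ln2+\mathbb E|T|\ln q.
\]
This gives (R3).
\end{proof}

The theorems rest on two propositions, proved in Sections~\ref{s:split} and~\ref{s:proof}.

\begin{proposition}\label{p:split}
For every $K>0$ there is $\beta(K)>0$ with the following property. Let $\lambda>0$, and let $(L,P)$ be $\delta$-rigid with $H(L|P)\ge\lambda-\delta$. Suppose it is coupled with mutually independent pairs $(L_j,P_j)$, $1\le j\le m$, each taking at most $M$ values, where $M\ge2$ and $m\ln M\le K\lambda$. Write $L_*:=(L_j)_j$ and $P_*:=(P_j)_j$. If
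\[
d(L,L_*)+d(P,P_*)\le\lambda/20,
\]
then $\delta\ge\beta(K)\,m$.
\end{proposition}

\begin{proposition}\label{p:rigid}
There is an absolute constant $C_0\ge2$ with the following property. Let $a,b,x$ be three of the indeterminates, let $\lambda>0$, and let $(Y_p)_{p\in E}$ satisfy $|H(Y_A)-\lambda r(A)|\le\delta$ for all $A\subset E$. Then the pair
\[
L=(Y_a,Y_{ab+x}),\qquad P=(Y_b,Y_x)
\]
is $C_0\delta$-rigid.
\end{proposition}

\subsection{The image of the tropical cone}

\begin{theorem}\label{t:gap}
For every $K>0$ there is $\beta'(K)>0$ with the following property. Let $\lambda>0$ and $m\ge1$. Let $\cY$ be a minimal $\Lam_{k_0}$-diagram, and let $\cX$ be a $\Lam_{k_0}$-diagram with $|X_0|\ge2$ and $m\ln|X_0|\le K\lambda$. If $\ikd(\cY,\cX^m)<\lambda/20$, then
\[
\|\Ent\cY-\lambda r\|_\infty\ge\beta'(K)\,m.
\]
\end{theorem}

\begin{proof}
Let $\delta$ be the left-hand side. The pair $(L,P)$ of Proposition~\ref{p:rigid} is $C_0\delta$-rigid, and $H(L|P)\ge\lambda-2\delta$. A nearly optimal coupling of $\cY$ and $\cX^m$ couples it with $m$ independent samples of the corresponding pair in $\cX$. Proposition~\ref{p:split} gives $C_0\delta\ge\beta(K)m$.
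\end{proof}

The order $m$ cannot be improved. Indeed, take for $\cX$ the diagram of Lemma~\ref{l:ae}, and put $\cY=\cX^m$, $\lambda=m\ln q$ and $K=n_0$.

\begin{theorem}\label{t:image}
No minimal tropical $\Lam_{k_0}$-diagram has entropy vector $r$. Hence, for every $k\ge k_0$, the entropy vectors of minimal tropical $\Lam_k$-diagrams form a proper, non-closed subcone of $\overline{\Gamma^*_k}$.
\end{theorem}

\begin{proof}
Suppose that $\Ent[\cY]=r$, with all $\cY(n)$ minimal. Fix $l$ so large that $|Y_0(l)|\ge2$ and $Cl^{-1/4}<1/20$, where $C$ is the constant in~\eqref{e:ql}. For every $j$ and all sufficiently large $N$,
\[
\ikd\big(\cY(jl)^N,\cY(l)^{jN}\big)<jlN/20.
\]
Apply Theorem~\ref{t:gap} with $\lambda=jlN$, $m=jN$ and $K=l^{-1}\ln|Y_0(l)|$. It gives
\[
\Big\|\frac1{jl}\Ent\cY(jl)-r\Big\|_\infty\ge\frac{\beta'(K)}l.
\]
The left-hand side tends to zero as $j\to\infty$, a contradiction.

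The second claim follows from Lemma~\ref{l:ae}, after adding constant variables if $k>k_0$. The subcone is not closed because it contains all entropy vectors.
\end{proof}

For a set function $f$ on $E$, let $\sigma(f)$ be the sum of all expressions
\[
f(A\cup C)+f(A'\cup C)-f(A\cup A'\cup C)-f(C)\qquad(A,A',C\subset E)
\]
that vanish at $f=r$. Thus $\sigma\ge0$ is a Shannon-type inequality.

\begin{corollary}\label{c:opt}
Among minimal tropical $\Lam_{k_0}$-diagrams of total entropy one, the infimum of $\sigma(\Ent[\cY])$ is zero and is not attained.
\end{corollary}

\begin{proof}
The infimum is zero by Lemma~\ref{l:ae}. Suppose that $f=\Ent[\cY]$ and $\sigma(f)=0$. Then $f(A)=\sum_{p\in A_0}f(p)$ for every transcendence basis $A_0\subset A$. Let $p,q$ be non-constant. Comparing two bases of $\{p,q\}$ if they are algebraically dependent, and two bases of $\{p,q,p+q\}$ otherwise, we find $f(p)=f(q)$. So $f$ is a positive multiple of $r$. After rescaling, this contradicts Theorem~\ref{t:image}.
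\end{proof}

\subsection{The homogeneity conjecture}

\begin{theorem}\label{t:hom}
If $\G$ is a chain, then $\Prob[\G]_{\mathsf h}=\Prob[\G]$. For every other indexing category, no ball of $\Prob[\G]$ is totally bounded, and $\Prob[\G]_{\mathsf h}$ is meagre in $\Prob[\G]$. In particular, its complement is dense.
\end{theorem}

\begin{proof}
A tropical chain is determined by its entropies $x_1\le\dots\le x_k$ \cite{MP19a}. It is represented by the uniform spaces $\{0,1\}^{\lfloor nx_i/\ln2\rfloor}$ with coordinate projections, and these chains are homogeneous.

Now let $\G$ contain two incomparable objects. Take the pair $(L,P)$ of Lemma~\ref{l:plane} with $N=1$ and $q=2^i$. Define a $\G$-diagram $\cA_i$ by giving $L$ to every ancestor of the first object and $P$ to every ancestor of the second. Common ancestors receive both, and the remaining objects receive a one-point space. Put $[\cA_i]:=(i\ln2)^{-1}\vec\cA_i$. This is a bounded sequence.

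Suppose that $\aikd([\cA_i],[\cA_j])<1/20$. Then for large $N$,
\[
\ikd(\cA_j^{iN},\cA_i^{jN})<\lambda/20,\qquad\lambda:=ijN\ln2.
\]
By Lemma~\ref{l:plane}, we may apply Proposition~\ref{p:split} with $\delta=iN\ln2$, $m=jN$ and $K=3$. It gives $i\ln2\ge\beta(3)j$. Along a fast enough geometric progression of indices, the $[\cA_i]$ are therefore $1/20$-separated. Every ball, with centre $[\cY]$ say, contains the points $[\cY]+\epsilon[\cA_i]$ for some $\epsilon>0$. So no ball is totally bounded, and totally bounded sets are nowhere dense.

For $C\in\mathbb N$, let $T_C$ be the set of tropical diagrams that have a homogeneous representative satisfying \eqref{e:ql} and $\ln|Y_0(n)|\le Cn$ for all $n\ge1$. Homogeneous spaces are uniform, so $\Prob[\G]_{\mathsf h}=\bigcup_CT_C$. For given $C$ and $n$ there are finitely many possibilities for $\cY(n)$, up to isomorphism. By \eqref{e:ql}, $[\cY]$ lies within $Cn^{-1/4}$ of $\frac1n\overrightarrow{\cY(n)}$. Hence each $T_C$ is totally bounded, and their union is meagre. The last claim is Baire's theorem.
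\end{proof}

\subsection{Exact hashing}
For contrast, we justify the first example of the introduction. This result is not used later.

\begin{proposition}\label{p:hash}
Let $A,B$ be spaces in a minimal $\Lam_k$-diagram $\cX$. Then $\vec\cX$ extends to a minimal tropical $\Lam_{k+1}$-diagram whose new variable $\Theta$ satisfies $H(\Theta|A)=H(A|\Theta,B)=I(\Theta;B)=0$.
\end{proposition}

\begin{proof}
Define the error of a function $\Theta$ of $A^n$ as
\[
\epsilon:=\tfrac1n\big(H(A^n|\Theta,B^n)+I(\Theta;B^n)\big).
\]
Let $\Theta'$ consist of a hash of $\Theta^N$ given $B^{nN}$ and a hash of $A^{nN}$ given $(\Theta^N,B^{nN})$. Then $H(\Theta')\le nNH(A|B)+o(N)$ and $H(A^{nN}|\Theta',B^{nN})=o(N)$. So the error of $\Theta'$ tends to zero as $N\to\infty$. Moreover,
\begin{align*}
H(\Theta'|\Theta^N)&\le NH(A^n|\Theta,B^n)+o(N),\\
H(\Theta^N|\Theta')&\le NI(\Theta;B^n)+o(N).
\end{align*}
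The two extensions, rescaled by $1/n$ and $1/(nN)$, are thus within $2^k\epsilon+o(1)$ of each other. Iterating with summable errors gives a Cauchy sequence, and its limit is the required diagram.
\end{proof}

\section{The Splitting Estimate}\label{s:split}

In this section we prove Proposition~\ref{p:split}. We choose a second line that agrees with the first on a random half $S$ of the factors. The two lines then reveal almost nothing new about the factors of $P$ in $S$, so $R$ can only see the factors outside $S$. But $R$ is nearly independent of $S$, so it must see both halves equally well.

Put $\epsilon:=\lambda/20$. Let $S\subset\{1,\dots,m\}$ be uniformly random and independent of $(L,P,L_*,P_*)$. Write $L_S:=(L_j)_{j\in S}$, and similarly for $P$. Apply rigidity to
\[
Z:=(S,L_*,P_*),\qquad W:=(S,L_S,P_*).
\]
The variable $W$ is the same function of $Z'$ as of $Z$. Hence $Z'=(S,L'_*,P_*)$ with $L'_S=L_S$.

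\subsection{The total information}
By independence of the factors,
\[
H(L_*|W)=\tfrac12H(L_*|P_*)\ge\tfrac12(\lambda-\delta-\epsilon).
\]
Also $H(L|P,W)\ge H(L_*|W)-\epsilon$. Now (R3) gives
\begin{equation}\label{e:total}
I(R;P_*|L_*)\ge I(R;P|L)-\epsilon\ge\tfrac12\lambda-\tfrac52\epsilon-\tfrac32\delta.
\end{equation}

\subsection{The information on $S$}
Put $U:=(S,L_*,P_{S^c})$. We have
\[
I(R;P_*|U)\le I(L'_*;P_*|U)+I(R;P_*|U,L'_*).
\]
By (R2), the second term is at most
\[
H(L,L'|L_*,L'_*)+I(R;B|L,L')\le2H(L|L_*)+\delta.
\]
By the chain rule, the first term is at most
\[
I(L'_{S^c};L_S,P_S|S,P_{S^c})+I(L'_{S^c};L_{S^c}|W).
\]
The first summand vanishes, because $Z'$ is distributed as $Z$. The second is at most $H(P|P_*)+\delta$ by (R0). Altogether,
\begin{equation}\label{e:onS}
I(R;P_*|U)\le2\epsilon+2\delta.
\end{equation}

\subsection{Decoupling $S$}
Since $S$ is independent of $(L_*,P_*,P)$, condition (R1) gives
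\[
I(S;L_*,P_*,R)\le I(S;R|L_*,P_*,P)\le\delta.
\]
Put $\theta:=\sqrt{\delta/(2m)}$. We may assume that $\theta\le1/2$, since otherwise $\delta>m/2$. Apply Marton's inequality conditionally on $(L_*,P_*,R)$, and then Jensen's inequality. We obtain a uniformly random set $\tilde S$, independent of $(L_*,P_*,R)$, with $\mathbb E|S\triangle\tilde S|\le\theta m$.

Put $\tilde U:=(\tilde S,L_*,P_{\tilde S^c})$. Each of $U,\tilde U$ is determined by the other, the set $S\triangle\tilde S$, and the $P_j$ on that set. Writing $h_2$ for the binary entropy function, we get
\begin{equation}\label{e:decouple}
d(U,\tilde U)\le2m\big(h_2(\theta)+\theta\ln M\big).
\end{equation}

For a fixed set $A$, the variables $P_A$ and $P_{A^c}$ are independent given $L_*$. Therefore
\begin{align*}
I(R;P_*|L_*)&=I(R;P_{A^c}|L_*)+I(R;P_A|L_*,P_{A^c})\\
&\le I(R;P_{A^c}|L_*,P_A)+I(R;P_A|L_*,P_{A^c}).
\end{align*}
Averaging over $A$ gives $I(R;P_*|L_*)\le2I(R;P_*|\tilde U)$. Together with \eqref{e:total}, \eqref{e:onS} and \eqref{e:decouple}, this yields
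\[
\tfrac7{80}\lambda=\tfrac14\lambda-\tfrac{13}4\epsilon
\le3\delta+2m\big(h_2(\theta)+\theta\ln M\big)
\le K\lambda\Big(\frac{6\theta^2+2h_2(\theta)}{\ln2}+2\theta\Big).
\]
So $\theta$ is bounded below by a positive number depending only on $K$. Since $\delta=2\theta^2m$, Proposition~\ref{p:split} follows. \qed

\section{Proof of Proposition~\ref{p:rigid}}\label{s:proof}

The proof consists of a construction, a list of arithmetic rules that the constructed variables obey, and the estimates that follow from these rules.

Put $h:=H/\lambda$. \emph{In this section, every equality or inequality between values of $h$ is meant up to an additive error $O(\delta/\lambda)$.} Each one is derived by a finite chain of Shannon inequalities that does not depend on $Y$, $\lambda$, $Z$ or $W$. So the implied constants are absolute.

We write $U\preceq V$ if $h(U|V)=0$, and $U\sim V$ if $U\preceq V\preceq U$. We write $U\perp V$ if $h(U,V)=h(U)+h(V)$. We will use the \emph{cancellation rule}: if $U\preceq(V,Q)$ and $Q\perp(U,V)$, then $U\preceq V$.

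\subsection{The construction}

\subsubsection{The indeterminates}\label{s:letters}
Take eight indeterminates $a,b,x,e,y,\tau,s,t$ and three auxiliary symbols $a',e',y'$. A \emph{chart} is a choice of one of $a,a'$ and one of the pairs $(e,y),(e',y')$. A polynomial \emph{lies in} a chart if it does not contain the three symbols that were not chosen. It is \emph{pure} if it lies in some chart, and \emph{neutral} if it lies in all four. All spans below are over $\F_2$.
\begin{itemize}
\item Let $\cM$ be the span of the pure monomials of degree at most $6$ in the eleven symbols above. For each such monomial $\mu$, add an indeterminate $\alpha_\mu$.
\item Add three indeterminates $\xi_1,\xi_2,\xi_3$.
\item Let $\cV$ be the span of the pure monomials of degree at most $12$ in all the symbols so far. For each such monomial $\mu$, add an indeterminate $\gamma_\mu$.
\end{itemize}
Extend $\mu\mapsto\alpha_\mu$ and $\mu\mapsto\gamma_\mu$ to linear maps $\alpha$ on $\cM$ and $\gamma$ on $\cV$. The indeterminates of $E$ are all the unprimed symbols, so $n_0:=11+\dim\cM+\dim\cV$.

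\subsubsection{Two copies}

\begin{lemma}\label{l:copy}
Suppose that $\Gamma\perp(A,C_1)$. Let $C$ be a tuple that contains $C_1$ and $\Gamma$ and satisfies $C\preceq(C_1,\Gamma)$. If $A'$ is the copy of $A$ over $C$, then $\Gamma\perp(A,A',C_1)$ and $h(A'|A,C_1)=h(A|C_1)$.
\end{lemma}

\begin{proof}
We have
\[
h(A,A'|C_1,\Gamma)=2h(A|C_1,\Gamma)=2h(A|C_1)\ge h(A,A'|C_1)\ge h(A,A'|C_1,\Gamma).
\]
So both inequalities are equalities.
\end{proof}

Let $Z$ and $W$ be given. Join $Z$ to the tuple $Y$ so that they are conditionally independent given $(L,P)$. Let $\Gamma_1$ consist of the $Y_\zeta$ for all indeterminates $\zeta$ other than $a,b,x$. Then $\Gamma_1\perp(L,P,Z)$.

\emph{The second line.} Copy $(Y,Z)$ over $W$ and all the $Y_p$ with $p$ free of $a$. Index the copy of $Y_p$ by the polynomial obtained from $p$ by substituting $a'$ for $a$. This defines $Z'$ and $L'=(Y_{a'},Y_{a'b+x})$, with the required distribution. Lemma~\ref{l:copy}, with $A=(L,Z)$ and $C_1=(P,W)$, gives (R0) and $\Gamma_1\perp B$.

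\emph{The second point.} Let $\Gamma_2$ be $\Gamma_1$ without $Y_e,Y_y$. Copy everything constructed so far over the tuple consisting of
\begin{itemize}
\item $B$ and all the $Y_p$ with $p$ free of $e,y$;
\item all the $Y_p$ for which $p$ is a polynomial in the indeterminates of $\Gamma_2$ and in one of $ae+y$, $a'e+y$.
\end{itemize}
Index the copies by substituting $(e',y')$ for $(e,y)$. Put $B^+:=(B,Y_e,Y_y,Y_{e'},Y_{y'})$. Apply Lemma~\ref{l:copy} with $A=(Y_e,Y_y)$ and $C_1=(B,Y_{ae+y},Y_{a'e+y})$. It gives $\Gamma_2\perp B^+$ and
\begin{equation}\label{e:second}
h(Y_{e'}|B,Y_e,Y_y)=h(Y_e,Y_y|B,Y_{ae+y},Y_{a'e+y}).
\end{equation}
Here we used that $Y_{y'}\preceq(Y_{e'},C_1)$.

We now have a variable $Y_p$ for every pure $p$ of degree at most $12$. In each chart these variables are distributed as the original tuple. So within one chart, algebraic dependence implies the relation $\preceq$.

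\subsubsection{Masks}
Let $\Pi$ consist of the variables $Y_{\mu+\alpha_\mu}$ for the monomials $\mu\in\cM$ and $Y_{\mu+\gamma_\mu}$ for the monomials $\mu\in\cV$. Put
\[
D:=(B^+,Y_\tau,Y_s,Y_t),\qquad\Xi:=(Y_{\xi_1},Y_{\xi_2},Y_{\xi_3}).
\]
Given $(D,\Xi)$, the tuple $\Pi$ determines first all the $Y_{\alpha_\mu}$ and then all the $Y_{\gamma_\mu}$. Hence
\[
h(\Pi|D,\Xi)\ge\dim\cM+\dim\cV\ge h(\Pi),
\]
so $\Pi\perp(D,\Xi)$.

\emph{From here until Section~\ref{s:end}, all of $h$, $\preceq$, $\sim$ and $\perp$ are conditional on $\Pi$.} This preserves every relation $\preceq$, and it does not change the entropies of variables determined by $(D,\Xi)$.

For $p\in\cV$ we write simply $p$ for the variable $Y_{\gamma(p)}$. In this way a sum of polynomials from different charts becomes a random variable. We write $p\equiv q$ if $h(p+q)=0$.

\subsection{The arithmetic}
Put
\[
z:=a+a',\qquad u:=e+e',\qquad v:=z\tau.
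\]
In an actual ring, $u$ would be a random element of the annihilator of $z$, and $v$ a random element of the ideal generated by $z$.

\begin{lemma}\label{l:add}
Let $p,q\in\cV$.
\begin{enumerate}
\item[(A1)] $h(p)\le1$ and $p+q\preceq(p,q)$. If $p$ is pure, then $p\sim Y_p$.
\item[(A2)] Suppose that $p,q$ are free of the $\xi_i$, that $q$ is neutral and non-zero, and that both have degree at most $6$. Then $(p,q)\sim(pq,q)$.
\item[(A3)] $uv\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A1) The first two claims hold because $\gamma$ is linear with neutral values. If $p$ is pure, all its monomials lie in one chart. So $Y_{p+\gamma(p)}$ is determined by $\Pi$, and therefore $Y_p\sim Y_{\gamma(p)}$.

(A2) By (A1), every element of $\cV$ that is free of the $\xi_i$ is $\preceq D$. Distribute the monomials of $p$ among the charts, writing $p=p_1+\dots+p_4$ with each $p_i$ pure. Put $\xi_4:=\xi_1+\xi_2+\xi_3$ and $f_i:=p_i+\xi_i$. Then $p=\sum f_i$ and $pq=\sum f_iq$.

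The triple $Q:=(f_1,f_2,f_3)$ determines $\Xi$ given $D$. So $h(Q|D)\ge3\ge h(Q)$, that is, $Q\perp D$. Within the chart of $p_i$ we have $(f_i,q)\sim(f_iq,q)$. Therefore
\[
(p,q,Q)\sim(f_4,q,Q)\sim(f_4q,q,Q)\sim(pq,q,Q).
\]
Now cancel $Q$.

(A3) Let $p:=(ae+y)\tau$ and $p':=(ae'+y')\tau$. The variable $Y_{p+\gamma(p)}$ is one of those over which the second copy was taken, so it equals $Y_{p'+\gamma(p)}$. Thus $\Pi$ determines both $Y_{p'+\gamma(p)}$ and $Y_{p'+\gamma(p')}$. These lie in one chart, so $\Pi$ determines $Y_{\gamma(p+p')}$. This means that $p\equiv p'$. The same holds with $a'$ in place of $a$, and the sum of the four polynomials is $uv$.
\end{proof}

By (A1), the relation $\equiv$ is compatible with addition and implies $\sim$.

Products such as $ee'$ are not in $\cV$. We replace them using the masks $\alpha$, as in \cite{Bea92}. For $p,q\in\cM$ put $\hat p:=p+\alpha(p)$ and
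\[
p*q:=pq+\hat p\hat q=p\,\alpha(q)+q\,\alpha(p)+\alpha(p)\alpha(q)\in\cV.
\]
The operation $*$ is symmetric and bilinear. By the choice of $\Pi$ we have $\hat p\equiv0$, that is, $\alpha(p)\equiv p$.

\begin{lemma}\label{l:mult}
Let $p,q\in\cM$.
\begin{enumerate}
\item[(P1)] $p*q\preceq(p,q)$.
\item[(P2)] $p*p\sim p$.
\item[(P3)] If the product of any monomial of $p$ with any monomial of $q$ is pure, then $p*q\equiv pq$.
\item[(P4)] If $p,q$ have degree at most $4$, then $(pt^2)*q\equiv p*(qt^2)$. The same holds with $s$ in place of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (P1) follows from (A1) and (A2), since $\alpha(p)$ and $\alpha(q)$ are neutral. For (P2), note that $p*p=\alpha(p)^2$ and that $\alpha(p)$ is algebraic over its square. For (P3), if $\mu\nu$ is a pure monomial, then $\hat\mu$ and $\hat\nu$ lie in one chart, so $\hat\mu\hat\nu\equiv0$.

For (P4), we first show that
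\begin{equation}\label{e:shift}
(p\ell)*q+p*(q\ell)\preceq\ell
\end{equation}
whenever $\ell\in\{s,t,s+t\}$ and $p,q$ have degree at most $5$. The polynomial
\[
\omega_p:=\widehat{p\ell}+\hat p\,\ell=\alpha(p\ell)+\alpha(p)\ell
\]
is neutral. Since $\widehat{p\ell}\equiv\hat p\equiv0$, we get $\omega_p\preceq\ell$ from (A2). The left-hand side of \eqref{e:shift} equals $\omega_p\hat q+\omega_q\hat p$. Applying (A2) again gives \eqref{e:shift}.

Now let $p,q$ have degree at most $4$, and put
\[
\Omega(\ell):=(p\ell t)*q+(p\ell)*(qt)+(pt)*(q\ell)+p*(q\ell t).
\]
Pair the first term with the second and the third with the fourth. Then \eqref{e:shift} gives $\Omega(\ell)\preceq t$. Pairing the first with the third and the second with the fourth gives $\Omega(\ell)\preceq\ell$. For $\ell=s$ and $\ell=s+t$ we have $\ell\perp t$, and hence $\Omega(\ell)\equiv0$. By additivity, $\Omega(t)\equiv0$. The two middle terms of $\Omega(t)$ cancel, which leaves (P4). The argument is symmetric in $s$ and $t$.
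\end{proof}

The last rule says that an additive map has its largest entropy at a generic argument.

\begin{lemma}\label{l:rank}
Let $g\in\cV$, and let $\Phi$ be a linear map from a subspace of $\cV$ to $\cV$ such that $\Phi(p)\preceq(g,p)$ for all $p$ in its domain. If $p,q$ are in the domain and $h(q|g,p)=1$, then $h(\Phi(p)|g)\le h(\Phi(q)|g)$.
\end{lemma}

\begin{proof}
Both $q$ and $p+q$ have entropy at most $1$, and entropy $1$ given $(g,p)$. So each of them is independent of $(g,p)$. Hence
\begin{align*}
h(\Phi(p)|g)&=h(\Phi(p)|g,q)=h(\Phi(p+q)|g,q)\le h(\Phi(p+q)|g)\\
&=h(\Phi(p+q)|g,p)=h(\Phi(q)|g,p)\le h(\Phi(q)|g).\qedhere
\end{align*}
\end{proof}

\subsection{The estimates}

\subsubsection{There are few idempotents}
In $\F_q^m$, an invertible element has $2^m$ decompositions $u+v$ with $uv=0$. The next lemma bounds the corresponding entropy by the error of the representation.

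\begin{lemma}\label{l:idem}
$u\preceq u+v$. Consequently, $h(u,v)\le1$.
\end{lemma}

\begin{proof}
Put
\[
c:=u+v,\qquad w:=u+ct^2,\qquad\psi:=c*\big(c(t^4+t^2)\big).
\]
By (P3) and (A3) we have $u*v\equiv0$, so $u*u\equiv c*u$. By (P4) we have $(ct^2)*(ct^2)\equiv c*(ct^4)$. Since the characteristic is two,
\begin{equation}\label{e:w}
w*w\equiv c*(u+ct^4),\qquad w*w+c*w\equiv\psi.
\end{equation}
We claim that
\begin{equation}\label{e:chain}
h(w|c)=h\big(c*(u+ct^4)\big|c\big)\le h(c*s^2|c)=h\big(c*(cs^4)\big|c\big)\le h(\psi|c).
\end{equation}
The four steps are justified as follows.
\begin{enumerate}
\item The first follows from (P2) and \eqref{e:w}.
\item The second is Lemma~\ref{l:rank} for $\Phi(p)=c*p$ on $\cM$. It applies by (P1) and because $h(s^2|u,v,t)=1$.
\item The third holds because $c*s^2\equiv cs^2\sim(cs^2)*(cs^2)\equiv c*(cs^4)$, by (P3), (P2) and (P4).
\item The fourth is Lemma~\ref{l:rank} for $\Phi(p)=c*(cp)$ on the span of $s^4$ and $t^4+t^2$. It applies by (P1) and (A2), and because $h(t^4+t^2|c,s)=1$.
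\end{enumerate}

By \eqref{e:w} and (P1), $\psi\preceq(w,c)$. So \eqref{e:chain} gives
\[
h(w|c,\psi)=h(w|c)-h(\psi|c)=0.
\]
Both $\psi$ and $ct^2$ are $\preceq(c,t)$. Hence $u=w+ct^2\preceq(c,t)$. Since $t\perp(u,c)$, we may cancel $t$. Finally, $h(u,v)=h(c)\le1$ by (A1).
\end{proof}

\subsubsection{The ideal of $z$ does not depend on $z$}

\begin{lemma}\label{l:ideal}
$v\perp B$ and $h(vb|v)\ge h(a'|a)$.
\end{lemma}

\begin{proof}
Put $\rho:=h(z\tau|z)$. By (P1) and (P3), Lemma~\ref{l:rank} applies to $\Phi(p)=zp$ on the span of $e,\tau,s$. It gives
\begin{equation}\label{e:rho}
h(ze|z)\le\rho\le h(zs|z).
\end{equation}
The sum of $ae+y$ and $a'e+y$ is $ze$, and $z\preceq B$. So $h(ae+y,a'e+y|B)\le1+\rho$. As $h(e,y|B)=2$, equation \eqref{e:second} yields
\[
h(u|B)\ge h(e'|B,e,y)=2-h(ae+y,a'e+y|B)\ge1-\rho.
\]
Since $\tau\perp(B,u)$ and $v\preceq(z,\tau)$, we also have $h(v|B,u)=\rho$. By Lemma~\ref{l:idem},
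\[
h(u,v|B)\ge1\ge h(u,v).
\]
Thus $v\perp B$. In particular, by (A2),
\[
\rho=h(v|z)=h(v)\ge h(v|\tau)=h(z|\tau)=h(z)\ge h(a'|a).
\]

From $v\perp B$ and $s\perp(B,v)$ we get $h(b|v,s)=1$. Apply Lemma~\ref{l:rank} to $\Phi(p)=vp$ on the span of $b,s$. Together with (A2) and \eqref{e:rho}, it gives
\[
h(vb|v)\ge h(vs|v)\ge h(zs\tau|z,\tau)=h(zs|z,\tau)=h(zs|z)\ge\rho.\qedhere
\]
\end{proof}

\subsection{End of the proof}\label{s:end}
We stop conditioning on $\Pi$ and put
\[
R:=(\Pi,v,vb).
\]
Condition (R0) was checked in the construction. It remains to verify the other three conditions up to $O(\delta)$.

(R1) We have $\Pi\perp B$, so Lemma~\ref{l:ideal} gives $(\Pi,v)\perp B$. By (A2), $R\preceq(\Pi,v,P)$. Hence $I(R;B|P)=O(\delta)$.

(R2) Given $\Pi$, the pair $(L,L')$ determines $z$ and $zb=(ab+x)+(a'b+x)$. By (A2), $R\preceq(\Pi,Y_\tau,L,L')$. Since $(\Pi,Y_\tau)\perp B$, we get $I(R;B|L,L')=O(\delta)$.

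(R3) The polynomials $a$, $ab+x$ and $b$ are algebraically independent, and $(\Pi,v)\perp B$. So $L\perp(Y_b,\Pi,v)$. As $vb\preceq(Y_b,\Pi,v)$, Lemma~\ref{l:ideal} gives
\[
\lambda^{-1}I(R;P|L)\ge h(vb|L,\Pi,v)=h(vb|\Pi,v)\ge h(Y_{a'}|Y_a).
\]
Finally, $L'\preceq(Y_{a'},P)$. So by (R0),
\[
h(Y_{a'}|Y_a)\ge h(L'|L,P,W)=h(L|P,W).
\]
This proves Proposition~\ref{p:rigid}. \qed

\end{document}
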